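# The number of Poisson moments needed for asymptotically optimal bandwidths in kernel intensity estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel estimates of a smooth nonconstant intensity on the circle are considered for a sequence of point processes whose expected counts grow linearly. Only the first $k$ factorial moment measures are assumed to be Poisson. For symmetric, compactly supported Lipschitz kernels, it is shown that the least-squares cross-validation bandwidth is almost surely asymptotically optimal for every such sequence if and only if $k\ge 24$. If the kernel is also piecewise polynomial and the intensity has three continuous derivatives, another bandwidth needs only $k=18$. For these kernels, no method works with $k=17$.

*bandwidth selection \* cross-validation \* intensity function \* factorial moment measures \* limited independence \* lower bounds*

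## 1. Introduction

Let $X_1,\ldots,X_N$ be the points of a point process on the circle $[0,1)$ with intensity function $\lambda$. The kernel estimator of $\lambda$ with bandwidth $h$ is

$$\hat\lambda_h(x)=\sum_{i=1}^N K_h(x-X_i),\qquad K_h(x)=h^{-1}K(x/h), \tag{1.1}$$

with differences taken on the circle. Its bias and variance depend on the first two factorial moment measures only, and so does the mean of the least-squares cross-validation score of Rudemo (1982) and Bowman (1984). The cell process of Baddeley and Silverman (1984) shows that these measures can be Poisson when the process is not. We ask how many further moments must be Poisson before a bandwidth can be chosen optimally from the data.

For independent observations, Hall (1983) and Stone (1984) established that cross-validation asymptotically attains the smallest integrated square error (ISE). Brooks and Marron (1991) obtained an almost sure version for Poisson processes, using moments of a sufficiently large, unspecified order. Hart and Vieu (1990) replaced independence by mixing, and Lerasle, Magalhães and Reynaud-Bouret (2016) gave nonasymptotic bounds for independent data. Van Lieshout (2019) studied the mean square error for superpositions of independent processes that need not be Poisson. Lower bounds for all selectors were found by Hall and Marron (1987, 1991); see also Hall and Johnstone (1992). These concern the speed at which optimality is reached under independence.

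We show that, for a symmetric Lipschitz kernel and a nonconstant intensity, the Poisson assumption of Brooks and Marron can be reduced to exactly 24 moments. With 23, the ratio of the cross-validated ISE to the minimum ISE can be almost surely unbounded. Cross-validation is not the best method in this respect. For piecewise polynomial kernels and intensities with three continuous derivatives, the smallest number of moments with which any selector succeeds is exactly 18.

Our examples hide a bad event in a law with prescribed moments. Peled, Yadin and Yehudayoff (2011) studied this kind of problem for $k$-wise independent bits. Our Lemma 3 adapts to Poisson counts the duality and hypercontractivity argument of O'Donnell and Zhao (2018). The example for 17 moments also uses the principle that fixing the mass and center of mass in each cell suppresses large-scale fluctuations (see Gabrielli, Joyce and Torquato, 2008).

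The model is described in Section 2, and the three theorems are stated in Section 3. Sections 4, 5 and 6 contain their proofs.

## 2. Processes that are Poisson to a finite order

We keep the multiplicative form $\lambda=c\alpha$ used by Brooks and Marron, where $\alpha$ is a probability density on the circle and $c\to\infty$. Let $\mathcal P_k(\lambda)$ be the set of laws of finite point processes such that

$$E\sum_{i_1,\ldots,i_j\ \mathrm{distinct}} f(X_{i_1},\ldots,X_{i_j})=\int f(x_1,\ldots,x_j)\prod_{l=1}^j\lambda(x_l)\,dx_l \tag{2.1}$$

for all $j\le k$ and all bounded Borel $f$. These sets decrease with $k$, and each contains the Poisson law.

A *polynomial of degree at most $k$* is a constant plus a linear combination of the sums in (2.1). Sorting terms according to which indices coincide shows that degrees add under multiplication. A polynomial of degree at most $k$ has the same mean under every law in $\mathcal P_k(\lambda)$. No mixing or independence is assumed.

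Given numbers $c_s\to\infty$, a *sequence of order $k$* consists of one process for each $s$, with law in $\mathcal P_k(c_s\alpha)$. The estimate at stage $s$ is computed from the $s$th process. The joint distribution across $s$ is arbitrary, as it is in the proof of Brooks and Marron. In our counterexamples the processes are independent.

## 3. The limits of asymptotic optimality

Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2[0,1)$, and set

$$\mathrm{ISE}(h)=\|\hat\lambda_h-\lambda\|^2,\qquad \mathrm{CV}(h)=\|\hat\lambda_h\|^2-2\sum_{i\ne j}K_h(X_i-X_j).$$

Let $\hat h_o$ and $\hat h_{cv}$ be measurable minimizers of these functions over a set $H_c$. The assumptions are as follows.

(a) $K$ is a symmetric Lipschitz probability density that vanishes outside $[-1,1]$.

(b) $\alpha$ is nonconstant and has two continuous derivatives on the circle.

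(c) $H_c$ is a compact subset of $[c^{-1},1/4]$, and $\min_{b\in H_c}|b/h-1|\to0$ uniformly for $c^{-1/4}\le h\le c^{-1/6}$.

(d) $c_s/s$ has a positive finite limit.

Assumption (a) is stronger than that of Brooks and Marron, who allow bounded kernels. Assumption (c) admits both fine grids and intervals, and (d) is their growth condition.

**Theorem 1.** *Assume* (a), (b) *and* (c). *For each $k\ge1$ and $R>1$ there are positive constants $\kappa,C$ such that, for large $c$,*

$$\kappa c^{-\lfloor k/4\rfloor/5}\le\sup_{Q\in\mathcal P_k(c\alpha)}Q\{\mathrm{ISE}(\hat h_{cv})>R\,\mathrm{ISE}(\hat h_o)\}\le Cc^{-\lfloor k/4\rfloor/5}. \tag{3.1}$$

*If* (d) *also holds, then $\mathrm{ISE}(\hat h_{cv})/\mathrm{ISE}(\hat h_o)\to1$ a.s. for every sequence of order $24$, while there is a sequence of order $23$ for which this ratio is a.s. unbounded.*

By (3.1), optimality in probability is guaranteed exactly when $k\ge4$. For $k\ge2$, the proof gives the same conclusions with the mean integrated square error (MISE) in place of the ISE.

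To define a better selector, put $e_j(x)=e^{2\pi\mathrm ijx}$ and

$$\tilde\lambda(x)=\sum_{|j|\le N^{1/6}}\ \sum_{i=1}^N e_j(x-X_i).$$

Let $\tilde h$ minimize $\|\hat\lambda_h-\tilde\lambda\|$ over those $h\in H_c$ with $h\le N^{-2/11}$. If there are none, take any element of $H_c$. Comparison with a less biased estimate is the idea of Devroye's (1989) double kernel method, and Fourier truncation was used for bandwidth selection by Chiu (1991).

**Theorem 2.** *Assume* (a), (b) *and* (c). *Suppose that $K$ is piecewise polynomial, with finitely many pieces, and that $\alpha$ has three continuous derivatives. Then there is $\gamma>0$ such that, for each $R>1$,*

$$\sup_{Q\in\mathcal P_{18}(c\alpha)}Q\{\mathrm{ISE}(\tilde h)>R\,\mathrm{ISE}(\hat h_o)\}=O(c^{-1-\gamma}).$$

*If* (d) *also holds, then $\mathrm{ISE}(\tilde h)/\mathrm{ISE}(\hat h_o)\to1$ a.s. for every sequence of order $18$.*

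This covers the triangular, Epanechnikov and biweight kernels. The number 18 cannot be lowered, even if the intensity is known up to one parameter and estimators of every kind are allowed.

**Theorem 3.** *Assume* (a), (c) *and* (d), *with $K$ piecewise polynomial. Let $\alpha_\theta(x)=1+\theta\cos2\pi x$. For each $s$, let $\lambda_s^*$ be any measurable function of the $s$th process with values in $L^2[0,1)$. Then for almost every $\theta\in(0,1)$ there is a sequence of order $17$, with intensities $c_s\alpha_\theta$, such that*

$$\limsup_{s\to\infty}\frac{\|\lambda_s^*-c_s\alpha_\theta\|^2}{\mathrm{ISE}(\hat h_o)}=\infty\quad a.s.$$

The two thresholds have different causes. Cross-validation is misled by occasional clustering. Its error is a polynomial of degree two and relative size $c^{-1/10}$, whose first summable even moment is the twelfth. The obstacle for other methods is occasional regularity. With probability of order $c^{-1}$, a process of order 17 can be so evenly spread that the minimum ISE falls from order $c^{6/5}$ to $O(c^{9/8})$, while the data do not reveal which bandwidth achieves this.

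We do not determine the thresholds for discontinuous kernels, or whether two derivatives suffice in Theorem 2.

## 4. Proof of Theorem 1

Throughout, $c$ is large, and $C,\kappa$ denote positive constants that do not depend on $c$, $h$ or the law of the process. Let $a_j$ be the Fourier coefficients of $\alpha$, let $\hat K(y)=\int K(x)e^{-2\pi\mathrm ixy}dx$, and put

$$b_h=K_h*\alpha-\alpha,\qquad M(h)=c/h+c^2h^4.$$

Fix $j_0>0$ with $a_{j_0}\ne0$. We have $0\le1-\hat K(y)\le Cy^2$, and $1-\hat K(j_0h)\ge\kappa h^2$ for $h\le1/4$. Hence the Poisson MISE satisfies

$$\kappa M(h)\le c\|K_h\|^2+c^2\|b_h\|^2\le CM(h). \tag{4.1}$$

Choose $h_0\in H_c$ with $h_0\sim c^{-1/5}$. A *dyadic interval* is an interval $[a,2a]$ where $a\in[1/(2c),1/8]$ is a power of two.

We use three lemmas. The first allows the actual intensity to differ slightly from the target $c\alpha$ that appears in the ISE.

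**Lemma 1.** *Let $m\ge1$, $\|\phi\|_\infty=O(c^{-2/5})$ and $\alpha+\phi\ge0$. Put $u_h=b_h+K_h*\phi$ and $v_h=u_h-\phi$. There is a random variable $D$, free of $h$, such that*

$$\Delta=\sup_{c^{-1}\le h\le1/4}\frac{\big|\mathrm{ISE}(h)-c\|K_h\|^2-c^2\|u_h\|^2\big|+\big|\mathrm{CV}(h)-D-c\|K_h\|^2-c^2\|v_h\|^2\big|}{M(h)}$$

*satisfies $E\Delta^{2m}\le Cc^{-m/5}$ under every law in $\mathcal P_{4m}(c(\alpha+\phi))$. The constant depends on $\phi$ only through the bound on $c^{2/5}\|\phi\|_\infty$.*

Next, fix an arc $\Gamma$ on which $\alpha\ge1/2$ and for which $\int_\Gamma\alpha\le1/2$. Given $t,B\ge1$, divide $\Gamma$ into $J=\lceil Bc^{1/5}\rceil$ equal cells and put $\zeta=t(J/c)^{1/2}$. Let $\phi=\pm\zeta\alpha$ on each cell, with independent fair signs, and let $\phi=0$ outside $\Gamma$. Consider the Cox process that is Poisson with intensity $c(\alpha+\phi)$ given the signs.

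**Lemma 2.** *For each $R>1$, the constants $t$ and $B$ can be chosen so that this Cox process has $\mathrm{ISE}(\hat h_{cv})>R\,\mathrm{ISE}(\hat h_o)$ with probability at least $1/2$.*

The third lemma concerns a vector of counts $(n_1,\ldots,n_L)$ and reference means $\mu_1,\ldots,\mu_L$. To a law $Q$ of the counts, with finite moments, attach the formal power series

$$F_Q(z)=E_Q\prod_i(1+z_i)^{n_i}e^{-\mu_iz_i}.$$

Independent Poisson counts with means $\mu_i'$ have series $\exp\sum_i(\mu_i'-\mu_i)z_i$. For a series $F=\sum_\beta f_\beta z^\beta$, in multi-index notation, define

$$[F]_j^2=\sum_{|\beta|=j}|f_\beta|^2\beta!/\mu^\beta,\qquad [F]^2=\sum_{j=0}^k[F]_j^2.$$

If $F,G$ are homogeneous and their degrees sum to at most $k$, then

$$[FG]\le C[F][G], \tag{4.2}$$

with $C$ depending only on $k$. Indeed, each coefficient of $FG$ is a sum of at most $2^k$ products, and $1\le\beta!\le k!$. If such $F,G$ involve disjoint sets of variables, then $[FG]=[F][G]$.

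**Lemma 3.** *Suppose that all $\mu_i\ge\kappa_0>0$. There is $\kappa\in(0,1/2]$, depending only on $k$ and $\kappa_0$, with the following property. For $0<p\le\kappa/[F_Q]$, there is a law $Q'$ such that $pQ+(1-p)Q'$ has the same moments up to degree $k$ as independent Poisson counts with means $\mu_i$.*

We apply this to a partition of the circle into cells, with $\mu_i$ the integral of $\lambda$ over cell $i$. Given the counts, the points are placed independently in their cells with density proportional to $\lambda$. If the counts have the Poisson moments up to degree $k$, the resulting law belongs to $\mathcal P_k(\lambda)$.

**The upper bound.** Let $m=\lfloor k/4\rfloor$. There is nothing to prove if $m=0$. Otherwise use Lemma 1 with $\phi=0$. By (4.1), on the event $\Delta\le\kappa\varepsilon$ both $\mathrm{ISE}$ and $\mathrm{CV}-D$ are within a factor $1\pm\varepsilon$ of the MISE. The ISE ratio is then at most $(1+\varepsilon)^2/(1-\varepsilon)^2$. Markov's inequality gives the upper bound in (3.1).

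**The lower bound.** Use the $J$ cells of Lemma 2, with the complement of $\Gamma$ as a further cell that always receives an independent Poisson count. Under the Cox process the $J$ counts are independent. Their laws $Q_i$ have series $1+\psi_i$, where

$$\psi_i=\cosh(\zeta\mu_iz_i)-1.$$

Each $\psi_i$ begins in degree two, and $[\psi_i]\le C$ because $\zeta^2\mu_i$ is bounded.

Apply Lemma 3 to each cell separately, with a common constant $p$. This gives laws $Q_i'$ whose series equal $1-y\psi_i$ up to degree $k$, where $y=p/(1-p)$. Define $\omega\in(0,1)$ by $\omega=(1-\omega)y^{2m+1}$, and set

$$Q=\omega\bigotimes_iQ_i+(1-\omega)\bigotimes_iQ_i'.$$

Up to degree $k$,

$$F_Q=\sum_{S\subset\{1,\ldots,J\}}\big\{\omega+(1-\omega)(-y)^{|S|}\big\}\prod_{i\in S}\psi_i.$$

Sets with $|S|\ge2m+2$ contribute only in degrees above $k$. Sets with $|S|=2m+1$ have coefficient zero. Different sets involve different monomials, so $[F_Q]^2\le CJ^{2m}$.

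A second application of Lemma 3 gives a law in $\mathcal P_k(c\alpha)$ that has the Cox process as a mixture component of weight at least $\kappa J^{-m}$. Lemma 2 now gives the lower bound in (3.1).

**The almost sure statements.** Under (d), the bounds in (3.1) are summable for $k=24$, and the Borel–Cantelli lemma applies.

For $k=23$ their sum diverges for each $R$. We can therefore divide the integers into consecutive finite stretches, labeled $R=2,3,\ldots$, and choose laws so that the probabilities of the ratio exceeding $R$ sum to at least one over stretch $R$. Take the processes independent. By the second Borel–Cantelli lemma, the ratio is a.s. unbounded. $\square$

It remains to prove the lemmas.

**Proof of Lemma 1.** Put $\lambda'=c(\alpha+\phi)$. For bounded $f$ and bounded even $g$, define

$$I_1(f)=\sum_if(X_i)-\int f\lambda',$$

$$I_2(g)=\sum_{i\ne j}g(X_i-X_j)-2\sum_i(g*\lambda')(X_i)+\langle g*\lambda',\lambda'\rangle.$$

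Under the Poisson law, for each even $p$,

$$(E|I_1(f)|^p)^{1/p}\le Cc^{1/2}\|f\|_\infty,\qquad (E|I_2(g)|^p)^{1/p}\le C\big(c\|g\|+c^{1/2}\|g\|_\infty\big). \tag{4.3}$$

The first bound holds because the cumulants of order $j\ge2$ are $\int f^j\lambda'$.

For the second, we use the moment formula for multiple Poisson integrals (Last and Penrose, 2017, Chapter 12). It expresses $EI_2(g)^p$ as a sum of boundedly many integrals

$$\int\prod_{\text{edges }\{i,j\}}g(x_i-x_j)\prod_{i=1}^v\lambda'(x_i)\,dx_i,$$

indexed by loopless multigraphs with $p$ edges and $v$ vertices, all of degree at least two. Put $A=\|g\|+c^{-1/2}\|g\|_\infty$. The degrees exceed two by a total of $2(p-v)$, so deleting at most $2(p-v)$ edges leaves all degrees at most two. Bound each deleted factor by $Ac^{1/2}$, and integrate the others one variable at a time using the Cauchy–Schwarz inequality. The result is at most $Cc^vA^pc^{p-v}$, which proves (4.3).

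Now let $D=-2cI_1(\alpha+\phi)-\|\lambda'\|^2$. Expanding the squares gives

$$\mathrm{ISE}(h)=N\|K_h\|^2+c^2\|u_h\|^2+I_2(K_h*K_h)+2cI_1(K_h*u_h),$$

$$\mathrm{CV}(h)-D=N\|K_h\|^2+c^2\|v_h\|^2+I_2(K_h*K_h-2K_h)+2cI_1(K_h*v_h-v_h).$$

Replacing $N$ by $c$ contributes at most $C|N-c|/c$ to $\Delta$, and this has $L^{2m}$ norm $O(c^{-2/5})$.

The arguments of $I_2$, and their images under $h\,\partial/\partial h$, have norm $O(h^{-1/2})$ and supremum $O(h^{-1})$. The arguments of $I_1$ and their images have supremum $O(h^2+c^{-2/5})$. Both facts follow from (a), (b) and the identity $K_h*K_h=(K*K)_h$.

Let $Z(h)$ be any of the four terms involving $I_1$ or $I_2$. Both $Z(h)$ and $hZ'(h)$ are polynomials of degree at most two, so their moments of order $2m$ take the Poisson values. By (4.3), their $L^{2m}$ norms are at most

$$C\big(ch^{-1/2}+c^{3/2}h^2+c^{11/10}\big)\le C\{cM(h)\}^{1/2}.$$

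On a dyadic interval, $\sup|Z|\le|Z(a)|+\int_a^{2a}|Z'|$. Minkowski's inequality therefore gives

$$(E\Delta^{2m})^{1/(2m)}\le Cc^{-2/5}+C\sum_a(a^{-1}+ca^4)^{-1/2}\le Cc^{-1/10}.\qquad\square$$

**Proof of Lemma 2.** The constants $C,\kappa,\delta,A$ in this proof do not depend on $t$ or $B$. We have $\|\phi\|^2\ge\kappa\zeta^2$, and each Fourier coefficient of $\phi$ satisfies $E|\phi_j|^2\le C\zeta^2/J$. Thus, for a small $\delta>0$, the signs satisfy

$$\sum_{|j|>\delta J}|\phi_j|^2\ge\kappa\zeta^2,\qquad c^2\|K_{h_0}*\phi\|^2\le Ct^2c^{6/5} \tag{4.4}$$

with probability at least $3/4$. Condition on such signs, and write $M^*(h)=c\|K_h\|^2+c^2\|v_h\|^2$.

The Fourier coefficients of $v_h$ are $(\hat K(hj)-1)(a_j+\phi_j)$, and

$$\sum_{|j|>\delta J}|a_j|^2\le CJ^{-4}\le C\zeta^2/t^2.$$

Choose $A$ so that $|\hat K(y)|\le1/2$ for $|y|\ge\delta A$. For large $t$ it follows that

$$M^*(h)\ge\kappa c^2\zeta^2=\kappa t^2cJ\qquad\text{when }h\ge A/J.$$

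On the other hand, $|K_h*\phi-\phi|$ is at most $C\zeta$ within distance $h$ of an endpoint of a cell, and at most $C\zeta h$ elsewhere. Taking $h_1\in H_c$ with $h_1\sim1/(tJ)$, we get $M^*(h_1)\le CtcJ$. Fix $t$ so large that $M^*(h)\ge2M^*(h_1)$ for all $h\ge A/J$.

For every $h$ we now have $M^*(h)\ge\kappa cJ$. By (4.1),

$$M(h)\le C\{M^*(h)+c^2\zeta^2\}\le Ct^2M^*(h).$$

Lemma 1 shows that $\Delta\to0$ in probability, uniformly in the signs. Consequently $\hat h_{cv}<A/J$ with conditional probability tending to one. For $h<A/J$ we have $M(h)\le Cc/h$. Lemma 1 and (4.4) then give, again with conditional probability tending to one,

$$\mathrm{ISE}(\hat h_{cv})\ge\kappa Bc^{6/5},\qquad \mathrm{ISE}(h_0)\le Ct^2c^{6/5}.$$

It suffices to take $B$ large. $\square$

**Proof of Lemma 3.** Let $P_\mu$ be the law of independent Poisson counts with means $\mu_i$, and let $E$ refer to this law. The coefficients of $\prod_i(1+z_i)^{n_i}e^{-\mu_iz_i}$ are products of Charlier polynomials. They are orthogonal under $P_\mu$, with squared norms $\mu^\beta/\beta!$. Hence every polynomial $V$ of degree at most $k$ in the counts satisfies

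$$|E_QV|\le[F_Q]\,(EV^2)^{1/2}. \tag{4.5}$$

We also need the hypercontractive bound $EV^4\le C(EV^2)^2$. Splitting each count into independent summands, we may assume for this purpose that all means lie in $[\kappa_0,2\kappa_0]$. Expand $V$ in normalized Charlier products. A product of four of these has bounded mean, and the mean vanishes unless every coordinate that occurs does so in at least two of the four. There are boundedly many patterns of overlap. For each pattern, sum over one coordinate at a time and apply the Cauchy–Schwarz inequality. This bounds its contribution by $C(EV^2)^2$, as required.

Hölder's inequality now gives $(EV^2)^{1/2}\le CE|V|$. By (4.5) and the Hahn–Banach theorem in $L^1(P_\mu)$, there is a function $g$ with $|g|\le C[F_Q]$ and $E(gV)=E_QV$ for all such $V$. In particular, $Eg=1$. The law $Q'=(1-p)^{-1}(1-pg)P_\mu$ has the stated property. $\square$

## 5. Proof of Theorem 2

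Here $I_1$ and $I_2$ are centered at $\lambda=c\alpha$. Put $\xi_j=c^{-1/2}I_1(e_{-j})$. The Fourier coefficients of $\hat\lambda_h-\lambda$ are

$$c^{1/2}\hat K(hj)\xi_j-c(1-\hat K(hj))a_j. \tag{5.1}$$

Fix a small $\varepsilon>0$. Choose $j_1\ge j_0$ so that the projection $\Pi_1$ on frequencies $|j|\le j_1$ satisfies

$$\|b_h-\Pi_1b_h\|\le\varepsilon\|\Pi_1b_h\|,\qquad 0<h\le1/4. \tag{5.2}$$

This is possible because the left side is at most $Ch^2(\sum_{|j|>j_1}j^4|a_j|^2)^{1/2}$, while $\|\Pi_1b_h\|\ge\kappa h^2$. Define

$$W=1+\sum_{|j|\le j_1}|\xi_j|^2,\qquad \rho=\mathrm{ISE}(\hat h_o)/c.$$

Taking $j=j_0$ in (5.1) shows that

$$c\hat h_o^4\le C(\rho+W). \tag{5.3}$$

**Lemma 4.** *There is $\gamma>0$, depending only on $K$, such that for each fixed $A\ge1$ the event*

$$W\le c^{1/8},\qquad AW\le\rho\le c^{1/4} \tag{5.4}$$

*has probability $1-O(c^{-1-\gamma})$, uniformly over $\mathcal P_{18}(c\alpha)$.*

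We show that $\tilde h$ is nearly optimal whenever (5.4) holds. On this event $|N-c|\le c^{9/16}$, and (5.3) gives $\hat h_o\le Cc^{-3/16}\le N^{-2/11}$. Thus $\hat h_o$ is one of the candidates in the definition of $\tilde h$.

For any candidate $h$, put

$$d_h=\hat\lambda_h-\tilde\lambda,\qquad g=\tilde\lambda-\lambda,\qquad T=T(h)=\|d_h\|^2+\|g\|^2.$$

Then $\mathrm{ISE}(h)=T+2\langle d_h,g\rangle$. In particular, $cAW\le\mathrm{ISE}(h)\le2T$.

Let $\Pi$ be the projection on frequencies $|j|\le N^{1/6}$. Since $\alpha$ has three continuous derivatives, $\|g-\Pi g\|^2\le Cc^2/N\le Cc$. Moreover,

$$\Pi d_h=c\Pi b_h+(K_h*\Pi g-\Pi g).$$

The term in parentheses has norm at most $Ch^2N^{1/3}\|g\|\le CN^{-1/33}\|g\|$. It follows that $c\|\Pi_1b_h\|\le2T^{1/2}$. Using (5.2) and $\|\Pi_1g\|^2\le cW$, we obtain

$$|\langle d_h,g\rangle|\le C(cT)^{1/2}+CN^{-1/33}T+2(cWT)^{1/2}+2\varepsilon T\le3\varepsilon T,$$

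provided $A$ is large. Since $\tilde h$ minimizes $T$, we conclude that

$$\mathrm{ISE}(\tilde h)/\mathrm{ISE}(\hat h_o)\le(1+6\varepsilon)/(1-6\varepsilon).$$

Theorem 2 follows from Lemma 4 and the Borel–Cantelli lemma. $\square$

**Proof of Lemma 4.** The polynomial $W^9$ has degree 18 and bounded mean, so $P(W>c^{1/8})\le Cc^{-9/8}$. Also, $c\rho\le\mathrm{ISE}(h_0)\le C(1+\Delta)c^{6/5}$. Lemma 1 with $m=4$ gives

$$P(\rho>c^{1/4})\le P(\Delta>\kappa c^{1/20})\le Cc^{-6/5}.$$

It remains to treat the event on which $W\le c^{1/8}$ and $\rho<AW$.

Let $K^{(r-1)}$ be the first derivative of $K$ that has a jump. Denote its jumps by $d_l$ and their locations by $y_l$. Integration by parts gives, as $y\to\infty$,

$$\hat K(y)=(2\pi\mathrm iy)^{-r}\sum_ld_le^{-2\pi\mathrm iy_ly}+O(y^{-r-1}),\qquad \hat K'(y)=O(y^{-r}).$$

Put $x=c^{1/(32r)}$. For a dyadic interval $[a,2a]$, let $J=\lceil x/a\rceil$, and define

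$$w_j(h)=x^{2r}\hat K(hj)^2,\qquad J<j\le2J,\quad a\le h\le2a.$$

Then $w_j\le C$ and $|w_j'|\le CJ$. Summing geometric series shows that the average over $j$ of $|\sum_ld_le^{-2\pi\mathrm iy_lhj}|^2$ is $\sum_ld_l^2+O(1/x)$. Here we use $0<h|y_l-y_{l'}|\le1/2$ for $l\ne l'$. Hence the average $\bar w(h)$ of the $w_j(h)$ is at least a constant $\kappa_1>0$.

Set

$$f(h)=J^{-1}\sum_jw_j(h)(|\xi_j|^2-1)=(cJ)^{-1}I_2\Big(\sum_jw_j(h)\operatorname{Re}e_j\Big)+\bar w(h)\frac{N-c}{c}.$$

By (4.3), each Poisson $L^p$ norm of $f(h)$ and of $f'(h)/J$ is $O(J^{-1/2}+c^{-1/2})$. Both $Wf(h)^8$ and $W(f'(h)/J)^8$ are polynomials of degree at most 18. Their means may therefore be computed under the Poisson law, where the Cauchy–Schwarz inequality bounds them by $C(J^{-4}+c^{-4})$. Since

$$\sup_{[a,2a]}f^8\le f(a)^8+8J\int_a^{2a}\{f^8+(f'/J)^8\}\,dh,$$

we find that

$$E\Big[W\sup_{[a,2a]}f^8\Big]\le Cx(J^{-4}+c^{-4}). \tag{5.5}$$

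Suppose now that $W\le c^{1/8}$, $\rho<AW$ and $\hat h_o\in[a,2a]$. By (5.3), $ca^4\le CW$, and so $J\ge c^{7/32}$. Retaining the frequencies $J<j\le2J$ in (5.1), we get

$$Ac^{1/8}\ge\rho\ge\tfrac12Jx^{-2r}\{\bar w(\hat h_o)+f(\hat h_o)\}-4c\sum_{j>J}|a_j|^2.$$

The last term is $O(cJ^{-6})=O(1)$, while $Jx^{-2r}\ge c^{5/32}$. This forces $f(\hat h_o)\le-\kappa_1/2$. Therefore

$$W\sup_{[a,2a]}f^8\ge\kappa\max(1,ca^4).$$

By (5.5), this has probability at most $C(x^{-3}c^{-1}+xc^{-4})$. There are $O(\log c)$ dyadic intervals, so the lemma holds with $\gamma=1/(16r)$. $\square$

## 6. Proof of Theorem 3

Fix $R>1$ and a compact interval $\Theta\subset(0,1)$. Write $\lambda_\theta=c\alpha_\theta$. Say that an estimator $\lambda^*$ *fails at $\theta$* if

$$\|\lambda^*-\lambda_\theta\|^2>R\min_{h\in H_c}\|\hat\lambda_h-\lambda_\theta\|^2.$$

**Lemma 5.** *There are constants $B,\kappa>0$ such that the following holds for large $c$, with $\eta=Bc^{-7/16}$. For $\vartheta\in\Theta$ and $l=1,2$ there are point process laws $P_{\vartheta,l}$, measurable in $\vartheta$, such that:*

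(i) *some law in $\mathcal P_{17}(\lambda_{\vartheta-l\eta})$ has $P_{\vartheta,l}$ as a mixture component of weight at least $\kappa/c$;*

(ii) *for each estimator and each $\vartheta$, there is $l\in\{1,2\}$ such that failure at $\vartheta-l\eta$ has $P_{\vartheta,l}$-probability at least $1/3$.*

To deduce the theorem, apply the lemma with $c=c_s$. Let $A_s$ be the Borel set of points $\vartheta-l\eta_s$ at which $\lambda_s^*$ fails with $P_{\vartheta,l}$-probability at least $1/3$. By (ii), whenever $\theta+2\eta_s\in\Theta$, one of $\theta$ and $\theta+\eta_s$ belongs to $A_s$. Translation is continuous in $L^1$, so every Borel set $U\subset\Theta$ satisfies

$$\liminf_{s\to\infty}|U\cap A_s|\ge|U|/2,$$

where $|\cdot|$ is Lebesgue measure.

Let $U$ be the set of $\theta\in\Theta$ with $\sum_sc_s^{-1}1_{A_s}(\theta)\le n$. Then $\sum_sc_s^{-1}|U\cap A_s|\le n$, and (d) forces $|U|=0$. Hence $\sum_sc_s^{-1}1_{A_s}(\theta)=\infty$ for almost every $\theta\in\Theta$.

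Now let $R$ run through the integers and let $\Theta$ increase to $(0,1)$. By (i), for almost every $\theta$ and every $R$ there are laws of order 17 whose failure probabilities have a divergent sum. The argument with consecutive stretches in Section 4 completes the proof. $\square$

**Proof of Lemma 5.** All bounds below are uniform in $\vartheta\in\Theta$, and $k=17$.

*Step 1: a very regular array of counts.* Divide the circle into $J=\lceil c^{1/4}\rceil$ equal blocks, and each block into $q=\lceil c^{3/4}\rceil$ equal cells. Let $\mu_i(\theta)$ be the integral of $\lambda_\theta$ over cell $i$. It is affine in $\theta$, with slope at most one in absolute value. Put $\nu_i=\mu_i(\vartheta)-4\eta$, so that $\kappa\le\nu_i\le2$.

Within a block, number the cells $1,\ldots,q$, and define

$$v_i=q^{-1/2}(1,i/q)\in\mathbb R^2,\qquad S=\sum_{i=1}^q(n_i-\nu_i)v_i.$$

Reweight the law of independent Poisson counts with means $\nu_i$ by a density proportional to $\exp(-q^{1/2}|S|^2/2)$. Do this independently in every block, and call the resulting law $Q^0$. We claim that the series $F_b$ of a block, with reference means $\nu_i$, and its statistic $S$ satisfy

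$$[F_b]\le C,\qquad [F_b]_1\le Cq^{-1/2},\qquad E_{Q^0}|S|^2\le Cq^{-1/4}. \tag{6.1}$$

Writing the Gaussian weight as a Fourier integral gives

$$F_b(z)=Z^{-1}\int_{\mathbb R^2}\varphi(t)\,e^{\ell_t(z)}\,e^{-|t|^2/(2\sqrt q)}\,dt,$$

where $Z$ is the value of the integral at $z=0$, and

$$\varphi(t)=\exp\sum_i\nu_i(e^{\mathrm it\cdot v_i}-1-\mathrm it\cdot v_i),\qquad \ell_t(z)=\sum_i\nu_i(e^{\mathrm it\cdot v_i}-1)z_i.$$

The matrix $\Sigma=\sum_i\nu_iv_iv_i^{\mathsf T}$ has eigenvalues in $[\kappa,C]$. Hence $|\varphi(t)|\le e^{-\kappa|t|^2}$ for $|t|\le\sqrt q$. On $|t|>\sqrt q$ we have $|\varphi|\le1$, and the integral of any power of $|t|$ against $e^{-|t|^2/(2\sqrt q)}$ decreases faster than every power of $q$. Also,

$$\varphi(t)=\exp\{-\tfrac12t^{\mathsf T}\Sigma t+O(|t|^3q^{-1/2})\}.$$

It follows that $Z=2\pi(\det\Sigma)^{-1/2}+o(1)\ge\kappa$. Since $[\ell_t]\le C|t|$, inequality (4.2) proves the first bound in (6.1).

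For the second bound, pair $t$ with $-t$ in the integral and use

$$[\ell_t+\ell_{-t}]\le C|t|^2q^{-1/2},\qquad |\varphi(t)-\varphi(-t)|\le C|\varphi(t)|\,|t|^3q^{-1/2}.$$

For the third, the Poisson mean of the weight is $Z/(2\pi\sqrt q)$. Thus the region $|S|^2>q^{-1/4}$ contributes only $O(q^{1/4}\exp(-q^{1/4}/2))$ to $E_{Q^0}|S|^2$. This proves (6.1).

The series of $Q^0$ is $F^0=\prod_bF_b$. Since $q\ge J$, the number $[F^0]_j^2$ is at most the coefficient of $y^j$ in $(1+Cy/J+Cy^2+\cdots+Cy^{17})^J$. Therefore

$$[F^0]_j^2\le CJ^{\lfloor j/2\rfloor},\qquad j\le17. \tag{6.2}$$

We also have, for all real numbers $g_i$,

$$E_{Q^0}\Big(\sum_ig_i(n_i-\nu_i)\Big)^2\le C\sum_ig_i^2. \tag{6.3}$$

Indeed, the squared mean is controlled by (6.2) with $j=1$. The variance is a sum over blocks, and each summand is controlled by (4.5) and (6.1).

*Step 2: proof of* (i). For $\vartheta-4\eta\le\vartheta'\le\vartheta$, let $Q_{\vartheta'}$ be obtained from $Q^0$ by adding independent Poisson counts with means $\mu_i(\vartheta')-\nu_i\in[0,8\eta]$. Put $\theta_l=\vartheta-l\eta$. Define $P_{\vartheta,l}$ by drawing counts from $Q_\vartheta$ and placing the points independently in their cells with density proportional to $\alpha_{\theta_l}$.

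With reference means $\mu_i(\theta_l)$, the mixture $\frac12(Q_\vartheta+Q_{\vartheta-2l\eta})$ has series

$$F^0\cosh\ell,\qquad \ell(z)=\sum_i\{\mu_i(\vartheta)-\mu_i(\theta_l)\}z_i.$$

The norms for the two sets of reference means are equivalent, and $[\ell]^2\le Cc\eta^2\le CB^2J^{1/2}$. For fixed $B$, the part of $\cosh\ell$ of degree $2j$ therefore has squared norm $O(J^j)$, and its parts of odd degree vanish. By (4.2) and (6.2),

$$[F^0\cosh\ell]^2=O(J^8)=O(c^2).$$

Lemma 3 gives (i).

*Step 3: the minimum ISE is small.* We show that, under $P_{\vartheta,l}$,

$$E\|\hat\lambda_h-K_h*\lambda_\vartheta\|^2\le Cc^{9/8},\qquad c^{-7/32}\le h\le1/4, \tag{6.4}$$

where $C$ does not depend on $B$ once $c$ is large.

Fix $x$ and put $f=K_h(x-\cdot)$. Let $y_i$ be the right endpoint of cell $i$. Write $n_i$ for the counts from $Q^0$ and $n_i'$ for the added counts. Then

$$\hat\lambda_h(x)-K_h*\lambda_\vartheta(x)=\sum_if(y_i)(n_i-\nu_i)+\sum_if(y_i)(n_i'-En_i')+O\Big(\frac{N+c}{ch^2}\Big).$$

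By (6.3), $EN^2=O(c^2)$, so the last term has mean square $O(h^{-4})=O(c^{7/8})$. The middle term has mean square $O(c\eta/h)=O(Bc^{25/32})$.

In the first term, split $f$ on each block into the affine function that agrees with it at the endpoints and a remainder. The remainder is at most $J^{-1}$ times the variation of $f'$ on that block. The total variation of $f'$ is $O(h^{-2})$. By (6.3), the remainders contribute a mean square of at most

$$CqJ^{-2}h^{-4}\le Cc^{9/8}.$$

The affine parts vanish on all but $O(hJ)$ blocks, and each contributes at most $Cq^{1/2}h^{-1}|S|$ in absolute value. By (6.1) and Minkowski's inequality, their sum has mean square at most $CJ^2q^{3/4}=O(c^{17/16})$. Integration over $x$ proves (6.4).

Now $K_h*\lambda_\vartheta=\lambda_{\vartheta\hat K(h)}$, and $(1-\hat K(h))/h^2$ has a positive limit at zero. By (c), there is $h_l\in H_c$ of order $\eta^{1/2}=B^{1/2}c^{-7/32}$ such that $\vartheta\hat K(h_l)=\theta_l+o(\eta)$. For large $B$ it lies in the range of (6.4). Markov's inequality gives

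$$P_{\vartheta,l}\Big\{\min_{h\in H_c}\|\hat\lambda_h-\lambda_{\theta_l}\|^2\le C_0c^{9/8}\Big\}\ge\frac9{10}, \tag{6.5}$$

with $C_0$ independent of $B$.

*Step 4: proof of* (ii). The laws $P_{\vartheta,1}$ and $P_{\vartheta,2}$ give the same distribution to the counts. On each cell, $\alpha_{\theta_1}/\alpha_{\theta_2}$ oscillates by $O(\eta/c)$. Coupling the points one at a time shows that the total variation distance between the two laws is $O(EN\cdot\eta/c)=o(1)$.

Since $\|\lambda_{\theta_1}-\lambda_{\theta_2}\|^2=B^2c^{9/8}/2$, every value of $\lambda^*$ satisfies

$$\|\lambda^*-\lambda_{\theta_l}\|^2\ge B^2c^{9/8}/8$$

for at least one $l$. For some $l$, this event therefore has $P_{\vartheta,l}$-probability at least $1/2-o(1)$. Choosing $B^2>8RC_0$ and using (6.5) proves (ii). $\square$
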